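Claude

*Autonomous unpublished manuscript*

Research Article

# A Round-Optimal Modified Lagrangian Method for Convex Resource Sharing with Many Constraints

We determine, up to absolute constants, how many rounds of coordination $p$ convex blocks need in order to share $m$ resources with relative overload $\epsilon$. Suppose that $\epsilon\le 1/16$, that $m\ge(p/\epsilon)^{10}$ is sufficiently large, and that the message length lies between $m^2$ and $2^{m^{1/5}}$ bits. Then the worst-case number of rounds is $\Theta(p\log m/(\epsilon\log p))$. It is attained by a separable modified Lagrangian method in which the scale of each constraint follows the running maximum of its price. The lower bound holds for all randomized protocols with unlimited local computation. In the same range, the worst-case gain from letting all the blocks work in parallel is only a factor $\Theta(\log p)$.

## 1. Introduction

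A large convex program often consists of blocks that interact only through shared resources. A decomposition method lets each block solve its own subproblem and then coordinates the answers. The separable augmented Lagrangian algorithm (SALA) [1] does this with allocation variables. Hamdi and Mukheimer [2] study its combination with nonlinear rescaling [3], where each constraint has a smooth penalty and a scaling parameter tied to its multiplier. They present parallel computation as a main motivation, but give no bound on the number of iterations. This suggests three questions.

(i) How few rounds can a method of this type use, if its scaling and coordination rules are chosen as well as possible?

(ii) Could a different kind of decomposition use fewer?

(iii) How much is gained by solving the subproblems simultaneously?

We answer them for $p$ blocks with nonnegative convex consumptions of $m$ resources, when a relative overload $\epsilon\le1/16$ is allowed. Assume that $m\ge\max\{m_0,(p/\epsilon)^{10}\}$, where $m_0$ is an absolute constant, and that messages have $B$ bits, with $m^2\le B\le 2^{m^{1/5}}$. Then the optimal worst-case numbers of parallel rounds and of single-block steps are
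$$
K_{\rm par}=\Theta\Big(\frac p\epsilon\cdot\frac{\log m}{\log p}\Big),\qquad K_{\rm seq}=\Theta\Big(\frac p\epsilon\log m\Big).\tag{1.1}
$$
The first formula is our main result, and the second is needed to identify the speed-up. If no block can use more than a fraction $1/d$ of any resource, for an integer $d\le p/2$, the first formula holds with $p$ replaced by the *width* $\rho=p/d$.

The upper bounds come from a change in the scaling rule. With a fixed rescaling parameter, the curvature of the penalty at the constraint boundary is proportional to the current multiplier. With the dynamic rule of [2], it is constant. We make it proportional to the largest price that the resource has reached so far, and we shrink the allocations whenever it grows.

Several earlier works are close to our subject. Grigoriadis and Khachiyan [4] studied the coordination complexity of price-directive methods at fixed accuracy. For Dantzig–Wolfe type methods, Klein and Young [5] proved a lower bound of order $\rho\epsilon^{-2}\log m$ in a suitable parameter range; see [6] for recent upper bounds with linear block oracles. These lower bounds do not cover modified Lagrangians. With nonlinear subproblems, Sherman's area convexity [7] leads to $\rho/\epsilon$ rounds up to logarithmic factors. Chen, Graur, and Sidford [8] develop this approach for general blocks and obtain a sequential method with $pm^{o(1)}/\epsilon$ block solves. In a Euclidean setting, Arjevani and Shamir [9] proved an $\Omega(1/\epsilon)$ round lower bound under a structural assumption on the algorithm, and asked for multi-round bounds without such assumptions. Our lower bound restricts only the message length, and it is sharp in $p$, $m$ and $\epsilon$ together.

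The proofs use several known ideas. Constraint-wise scaling of SALA appears in [10], and randomized block versions of the augmented Lagrangian method in [11]. Adding regularization at a fixed centre comes from dual averaging [12]. Bounding one weight by the sum of all weights is the usual multiplicative weights argument. The lower bound uses round elimination [13, 14], with a true instance hidden among decoys as in the auction lower bounds of [15, 16]. Our contributions are the scaling rule, the hard instances, and the matching of the two bounds.

Section 2 defines the model and Section 3 presents the algorithm. Section 4 proves the upper bounds. Section 5 proves the lower bounds and ends with the precise form of (1.1).

## 2. Coordination Model

Let $p\ge2$, let $d$ be an integer with $1\le d\le p/2$, and put $\rho=p/d$. We consider
$$
F^*=\min\Big\{F(x)=\sum_{i=1}^pf_i(x_i):\ x_i\in X_i,\ \ \sum_{i=1}^pa_{ij}(x_i)\le d,\ \ j=\overline{1,m}\Big\}\tag{SP}
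$$
under the following assumptions.

(A1) Each $X_i$ is nonempty, compact and convex. The functions $f_i$ and $a_{ij}$ are continuous and convex on $X_i$, and $0\le a_{ij}\le1$.

(A2) Problem (SP) is feasible.

In the notation of [2], $g_{ij}=d/p-a_{ij}$. The case $d=1$ covers arbitrary nonnegative consumptions and positive capacities: divide each constraint by its capacity, and add the implied constraints $a_{ij}\le1$ to $X_i$. Logarithms are natural, and $t_+=\max\{t,0\}$.

In a *protocol*, each block knows only its own data. In each round, some blocks simultaneously broadcast $B$ bits each. Public and private random coins are allowed, and local computation is free. The speakers in each round, and the final answer, are determined by the earlier messages and the public coins. A protocol is *sequential* if one block speaks per round.

The lower bounds already hold for a decision problem without objective. Let $X_i\subset[0,1]^m$, $a_{ij}(x_i)=x_{ij}$, $F=0$, and
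$$
\mu=\frac1d\min_{x_i\in X_i}\Big\|\sum_{i=1}^px_i\Big\|_\infty .\tag{2.1}
$$

*Definition 2.1.* A protocol is *correct* if it accepts with probability at least $2/3$ whenever $\mu\le1$, and rejects with probability at least $2/3$ whenever $\mu>1+\epsilon$. Let $K_{\rm par}$ be the least worst-case number of rounds of a correct protocol, and $K_{\rm seq}$ that of a correct sequential protocol.

*Remark 2.2.* Suppose that a method leaves each block with a point of $X_i$, and that on feasible instances all loads are at most $(1+\epsilon/2)d$ with probability at least $2/3$. It becomes a correct protocol if each block then announces its point, rounded up to multiples of $\epsilon/(2p)$. Our lower bounds therefore apply to finding approximate solutions as well. In particular, they cover every implementation of $\varphi$-SALA [2] with $B$-bit messages, whatever its kernel and scaling rule.

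## 3. Separable Modified Lagrangian Algorithm with Running-Maximum Scaling

Let $\varphi$ be an increasing concave $C^2$ function on $\mathbb R$ such that
$$
|\varphi'(t)-(-t)_+|\le1\qquad\text{for all }t.\tag{3.1}
$$
An example is the exponential kernel with quadratic extrapolation, equal to $1-e^{-t}$ for $t\ge0$ and to $t-t^2/2$ for $t<0$.

The algorithm activates $b$ blocks per round. In the *parallel mode* $b=p$, and in the *sequential mode* $b=d=1$. For a prescribed number $K$ of rounds, put
$$
\theta=\frac bp,\qquad c=\sqrt{2bd},\qquad\eta=\frac1{24bK}.\tag{3.2}
$$
Each resource $j$ has a scale $w_j$, a scaled price $z_j$, and allocations $y_{ij}$. We write $L_j=\sum_iy_{ij}$ and $W=\sum_jw_j$.

*Algorithm 3.1.*

*Step 1.* Choose $\lambda>0$. Set $w_j=\lambda/(dm)$, $z_j=0$ and $y_{ij}=0$. Perform Steps 2–4 a total of $K$ times.

*Step 2.* Set $q_j=(z_j+\theta(L_j-d))_+$. In the parallel mode, let $I$ contain all the blocks. In the sequential mode, let $I$ consist of one block, drawn uniformly and independently of the past.

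*Step 3.* Each block $i\in I$ computes
$$
x_i\in\operatorname*{Arg\,min}_{x\in X_i}\Big\{f_i(x)-\eta^2\sum_{j=1}^mw_j\,\varphi\Big(\frac{y_{ij}-q_j/b-a_{ij}(x)}\eta\Big)\Big\}.\tag{3.3}
$$
It reports the numbers $s_{ij}$ obtained by rounding $\max\{a_{ij}(x_i),\,y_{ij}-q_j/b\}$ up to a multiple of $\eta$. For $i\notin I$, set $s_{ij}=y_{ij}$.

*Step 4.* Put $S_j=\sum_is_{ij}$, $\tilde z_j=q_j+S_j-L_j$ and $r_j=\max\{1,\tilde z_j/c\}$. Update
$$
w_j\leftarrow r_jw_j,\qquad z_j\leftarrow\tilde z_j/r_j,\qquad y_{ij}\leftarrow s_{ij}/r_j .\tag{3.4}
$$

A superscript $k$ denotes the value produced in round $k$, and a superscript $0$ denotes the initial value.

*Remark 3.2.* The price $u_j=w_j\tilde z_j/b$ is preserved by (3.4), and the new scale is $\max\{w_j,bu_j/c\}$. This is the running-maximum rule. The kernel keeps the objective in (3.3) of class $C^2$ when the data are, while the rate comes from the scaling rule. Each report has $m\lceil\log_2(24bK+1)\rceil$ bits, and every block can carry out Steps 2 and 4 from the reports and the public coins.

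**Lemma 3.3.** *Under* (A1), *in every round,*
$$
0\le y_{ij},s_{ij}\le1,\qquad L_j-d\le z_j\le c,\qquad S_j-d\le\tilde z_j,\qquad q_j\le2c,\qquad r_j\le2+\frac bc .\tag{3.5}
$$

*Proof.* We drop the index $j$ and argue by induction. The bounds on $y$ and $z$ hold initially. Since $q\ge0$ and $1/\eta$ is an integer, $s_i\in[0,1]$.

If $L\ge d$, then $q\ge z\ge L-d$. If $L<d$, then $q\ge0>L-d$. In both cases $\tilde z-S=q-L\ge-d$, and division by $r\ge1$ preserves this inequality. The new $z$ is at most $c$ by the choice of $r$. Finally, $L-d\le z\le c$ gives $q\le2c$, and $S-L\le b$ gives $\tilde z\le2c+b$. □

Fix an optimal solution $x^*$ and put $y^*_{ij}=a_{ij}(x_i^*)$. Then
$$
\sum_i(y_{ij}^*)^2\le\sum_iy^*_{ij}\le d.\tag{3.6}
$$

**Lemma 3.4.** *Under* (A1) *and* (A2), *every $i\in I$ satisfies, in Step 3,*
$$
f_i(x_i)-f_i(x_i^*)+\sum_jw_j\Big(\frac{q_j}b+s_{ij}-y_{ij}\Big)(s_{ij}-y_{ij}^*)\le6\eta W.\tag{3.7}
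$$

*Proof.* Put $t_j=a_{ij}(x_i)-y_{ij}+q_j/b$. Compare $x_i$ in (3.3) with $x_i+\alpha(x_i^*-x_i)$, use the convexity of the data and the monotonicity of $\varphi$, and let $\alpha\downarrow0$. This gives
$$
f_i(x_i)-f_i(x_i^*)+\sum_jw_j\,\eta\varphi'(-t_j/\eta)\,\big(a_{ij}(x_i)-y_{ij}^*\big)\le0 .
$$
By (3.1), replacing $\eta\varphi'(-t_j/\eta)$ by $(t_j)_+$ changes the left side by at most $\eta W$.

Let $s_j^\circ\in[0,1]$ be the report before rounding, and let $\chi_j(s)=(q_j/b+s-y_{ij})(s-y_{ij}^*)$. Considering the two signs of $t_j$, we get $(t_j)_+(a_{ij}(x_i)-y^*_{ij})=\chi_j(s_j^\circ)$. Since $d\le b$, we have $q_j/b\le2c/b<3$, so $|\chi_j'|\le5$ on $[0,1]$. Rounding therefore adds at most $5\eta W$. □

## 4. Convergence Analysis

The following proposition controls the objective and the growth of the scales together.

**Proposition 4.1.** *Under* (A1) *and* (A2), *in both modes,*
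$$
\mathbb E\sum_{k=1}^K\sum_{i\in I^k}\big(f_i(x_i^k)-f_i(x_i^*)\big)+\frac d4\,\mathbb E\,W^K\le\lambda .\tag{4.1}
$$

*Proof.* Define
$$
\Psi=\frac12\sum_jw_j\Big[\frac{z_j^2}b+\sum_i(y_{ij}-y_{ij}^*)^2+d\Big].\tag{4.2}
$$
Then $\Psi\ge dW/2$, and $\Psi^0\le\lambda$ by (3.6). Consider one round, and let $\tilde\Psi$ be the value of (4.2) at $(w,\tilde z,s)$, before the update (3.4).

Drop the index $j$. Step 2 gives $q(q-z)=\theta q(L-d)$. Using this, and the Cauchy–Schwarz inequality with $|I|=b$, we obtain
$$
\frac{q^2-z^2}{2b}\le\frac qb\,\theta(L-d),\qquad
\frac{\tilde z^2-q^2}{2b}\le\frac qb\sum_{i\in I}(s_i-y_i)+\frac12\sum_{i\in I}(s_i-y_i)^2 .
$$
Moreover,
$$
\tfrac12(s_i-y_i^*)^2-\tfrac12(y_i-y_i^*)^2=(s_i-y_i)(s_i-y_i^*)-\tfrac12(s_i-y_i)^2 .
$$
Add these relations with weights $w_j$ and apply Lemma 3.4. The result is
$$
\sum_{i\in I}\big(f_i(x_i)-f_i(x_i^*)\big)+\tilde\Psi-\Psi\le6b\eta W+\sum_j\frac{w_jq_j}b\Big[\theta(L_j-d)+\sum_{i\in I}(y^*_{ij}-y_{ij})\Big].\tag{4.3}
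$$
Given the past, $w_jq_j\ge0$ is fixed, and the bracket has expectation $\theta(\sum_iy^*_{ij}-d)\le0$.

Next we show that (3.4) does not increase the potential. If $r>1$, then $\tilde z^2/b=2dr^2$ and
$$
r(s_i/r-y_i^*)^2\le(s_i-y_i^*)^2+(r-1)(y_i^*)^2 .
$$
By (3.6), the corresponding term of (4.2) changes by at most
$$
\frac w2\Big[-\Big(1-\frac1r\Big)2dr^2+2d(r-1)\Big]=-wd(r-1)^2\le0 .
$$

Now sum (4.3) over the rounds and take expectations. Since $W$ is nondecreasing, the terms $6b\eta W$ add up to at most $W^K/4$. The inequality $\Psi^K-W^K/4\ge dW^K/4$ completes the proof. □

**Theorem 4.2.** *Assume* (A1) *and* (A2), *and let $\Delta=F^*-\sum_i\min_{X_i}f_i$. In the parallel mode, the average $\bar x=K^{-1}\sum_{k=1}^Kx^k$ satisfies*
$$
F(\bar x)\le F^*+\frac\lambda K,\qquad
\max_j\frac1d\sum_ia_{ij}(\bar x_i)\le1+\frac{6\rho}K\cdot\frac{\log\big(4m(1+K\Delta/\lambda)\big)}{\log(2\rho)} .\tag{4.4}
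$$

*Proof.* This mode is deterministic. The first inequality follows from (4.1) and convexity.

Since $F(x^k)\ge F^*-\Delta$, (4.1) also gives $dW^K\le4(\lambda+K\Delta)$. Thus, for every $j$,
$$
\sum_k\log r_j^k=\log\frac{w_j^K}{w_j^0}\le\Lambda:=\log\big(4m(1+K\Delta/\lambda)\big).\tag{4.5}
$$
As $\theta=1$, we have $\tilde z_j^k\ge z_j^{k-1}+S_j^k-d$. Also $\tilde z_j^k-z_j^k=c(r_j^k-1)$. Summing over $k$ yields
$$
\sum_k(S_j^k-d)\le c+c\sum_k(r_j^k-1).\tag{4.6}
$$
By Lemma 3.3 and $\rho\ge2$, each $r=r_j^k$ satisfies $1\le r\le2+\sqrt{\rho/2}\le1+\sqrt{2\rho}$. Since $c\sqrt{2\rho}=2p$, the concavity of the logarithm gives
$$
c(r-1)\le\frac{2p\log r}{\log(1+\sqrt{2\rho})}\le\frac{4p\log r}{\log(2\rho)} .
$$
Moreover, $c=2p/\sqrt{2\rho}\le2p/\log(2\rho)$ and $\Lambda\ge1$. The right side of (4.6) is therefore at most $6p\Lambda/\log(2\rho)$. Finally, $\sum_ia_{ij}(\bar x_i)\le K^{-1}\sum_kS_j^k$. □

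For the sequential mode, let $K_0=\lceil p\log(9p)\rceil$. Let $\sigma_{ij}^k$ be the latest report of block $i$ at the end of round $k$, and set it to $0$ before the first report. If every block is called by round $K_0$, let $\bar x_i$ be the average, over $k=K_0,\dots,K-1$, of the latest solution of block $i$ at the end of round $k$.

**Theorem 4.3.** *Assume* (A1), (A2), *$F=0$, $d=1$ and $K\ge2K_0$. In the sequential mode, with probability at least $2/3$, every block is called by round $K_0$ and, for all $j$,*
$$
\sum_ia_{ij}(\bar x_i)\le\frac1{K-K_0}\sum_{k=K_0}^{K-1}\sum_i\sigma_{ij}^k\le1+\frac{32p\log(36mp)}K .\tag{4.7}
$$

*Proof.* The first inequality follows from convexity. Fix $j$, drop it from the notation, and put $G^k=\sum_{t\le k}(r^t-1)$. Here $c=\sqrt2$ and $r^t<3$, so $G^K\le2\log(w^K/w^0)$.

In each round, $\tilde z-S=q-L\ge z-L+(L-1)/p$. The update (3.4) then lowers this quantity by at most $(1-1/r)\tilde z=c(r-1)$. Hence
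$$
\frac1p\sum_{k=0}^{K-1}(L^k-1)\le c+cG^K.\tag{4.8}
$$

It remains to compare allocations with reports. Put $e_i^k=\sigma_i^k-y_i^k\in[0,1]$ and $D^k=\sum_ie_i^k$. If block $i$ is called in round $k+1$, then, using $S\le\tilde z+1$,
$$
D^{k+1}=D^k-e_i^k+(1-1/r^{k+1})S^{k+1}\le D^k-e_i^k+(c+1)(r^{k+1}-1).
$$
Since $\exp(-t)\le1-t/2$ on $[0,1]$, the conditional expectation of $\exp(-e_i^k)$ is at most $\exp(-D^k/(2p))$. Therefore
$$
Y^k=\exp\Big(D^k+\frac1{2p}\sum_{t=0}^{k-1}D^t-(c+1)G^k\Big)
$$
is a supermartingale with $Y^0=1$.

By Markov's inequality, (4.1) and a union bound over the blocks, each of the following events has probability at least $8/9$:

(i) $\sum_jY_j^K\le9m$;

(ii) $W^K\le36\lambda$;

(iii) every block is called by round $K_0$.

On their intersection, $G^K\le2\log(36m)$ for every $j$. Together with (4.8), this gives
$$
\frac1p\sum_{k=0}^{K-1}(L^k+D^k-1)\le c+(3c+2)G^K+2\log(9m)\le15\log(36m).
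$$
As $L^k+D^k=\sum_i\sigma_i^k\ge0$, the middle term of (4.7) is at most $(K+15p\log(36m))/(K-K_0)$. The result follows from $K\ge2K_0$ and $K_0\le p\log(36p)$. □

## 5. Optimality Analysis

Until Theorem 5.4, let $d=1$ and assume
$$
0<\epsilon\le\tfrac1{16},\qquad m\ge\max\{m_1,(p/\epsilon)^8\},\qquad 1\le B\le2^{m^{1/4}},\tag{5.1}
$$
where $m_1$ is a sufficiently large absolute constant. Put
$$
h=\Big\lfloor\frac{\log m}{4\log(8p)}\Big\rfloor,\quad T=\Big\lfloor\frac{ph}{16\epsilon}\Big\rfloor,\quad\tau=\frac hT,\quad\gamma=\frac\tau{4p},\quad N=1600p^2T^2B.\tag{5.2}
$$
Then $h\ge2$, $16\epsilon/p\le\tau\le1/2$, and
$$
T\ge\frac{p\log m}{256\,\epsilon\log(8p)}.\tag{5.3}
$$

The hard instance distributes the resources in $T$ stages. At each stage, a block is offered some resources meant for it alone and some that are offered to everyone. It cannot tell the two kinds apart without communicating, and its next true offer is hidden behind the correct guess.

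*Histories.* A *layer* $\omega$ assigns to every resource a letter from $\{\circ,\ast,1,\dots,p\}$. A *history* is a finite sequence of layers. Block $i$ *owns* a resource if that resource has received the letter $i$.

Given a history $H$, the letters of the next layer are drawn independently. An owned resource receives $\circ$. An unowned resource receives each of $\ast,1,\dots,p$ with probability $\gamma$, and $\circ$ otherwise. The *view* of block $i$ is
$$
V_i(\omega)=\{j:\omega_j\in\{\ast,i\}\}.
$$

*Trees.* For a history $H$ of length at most $T$, we define a law $\mathcal T_i(H)$ on trees. If $H$ has length $T$, the tree is a single leaf labelled $H$. Otherwise, let $V$ be the view of block $i$ of a random next layer, and give the root $N$ independent *decoy branches for $V$*. A decoy branch for $V$ consists of a next layer $\omega'$, drawn conditionally on $V_i(\omega')=V$, followed by a tree with law $\mathcal T_i(H\omega')$.

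*Joint laws.* For $H$ of length $t\le T-1$ and $\nu\in\{0,1\}$, we define a law $\mathcal D_\nu(H)$ on $p$-tuples of trees. Draw a *true* next layer $\omega$, and independent uniform positions $n_1,\dots,n_p\in\{1,\dots,N\}$.

(i) If $t\le T-2$, draw $(Z_1,\dots,Z_p)$ from $\mathcal D_\nu(H\omega)$, and plant $(\omega,Z_i)$ as branch $n_i$ of tree $i$.

(ii) If $t=T-1$ and $\nu=1$, do the same with every $Z_i$ equal to the leaf $H\omega$.

(iii) If $t=T-1$ and $\nu=0$, plant nothing.

All the other branches at the root of tree $i$ are decoys for $V_i(\omega)$, drawn with fresh randomness. By backward induction, under either law, tree $i$ has law $\mathcal T_i(H)$ and is independent of $n_i$. Indeed, given $V_i(\omega)$, a planted branch has the law of a decoy. We write $\mathcal D_\nu$ when $H$ is empty.

*Blocks.* A leaf of tree $i$ defines a vector $\xi\in[0,1]^m$ through its history. We set $\xi_j=1$ if block $i$ owns $j$, $\xi_j=0$ if another block owns $j$, and $\xi_j=1/p$ if $j$ is unowned. The set $X_i$ is the convex hull of these vectors.

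**Proposition 5.1.** *Under $\mathcal D_1$, one always has $\mu\le1$. Under $\mathcal D_0$, one has $\mu>1+\epsilon$ with probability at least $19/20$.*

*Proof.* Under $\mathcal D_1$, the $p$ planted leaves have the same history. Their vectors therefore add up to $(1,\dots,1)$.

Consider $\mathcal D_0$. Let $J$ be the set of resources whose true history consists of exactly $h$ letters $\ast$ and $T-h$ letters $\circ$. The resources belong to $J$ independently, each with probability
$$
\binom Th\gamma^h\big(1-(p+1)\gamma\big)^{T-h}\ge(4p)^{-h}(1-\tau/2)^T\ge(8p)^{-h}\ge m^{-1/4}.
$$
Here we used $\binom Th\ge\tau^{-h}$ and $1-t\ge4^{-t}$ on $[0,1/2]$. By Chebyshev's inequality, $|J|\ge m^{3/4}/2$ with probability at least $1-4m^{-3/4}$.

Condition on $J$ and on all the planted positions. Fix a block $i$ and a leaf address in $\{1,\dots,N\}^T$, and let $\xi$ be the vector of that leaf. Let $t$ be the first level at which its path enters a decoy. Such a level exists, since nothing is planted at level $T$.

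The history of the leaf agrees with the true history before level $t$. Its layer $t$ is redrawn given the view of block $i$, and its later layers follow the unconditioned process. All these operations act on each resource separately, and so does the conditioning on $J$. Hence the variables $\xi_j$, $j\in J$, are independent.

Let $j\in J$. All placements of its $h$ stars are equally likely, so its true letter at level $t$ is $\ast$ with probability $\tau$. If $j$ is still unowned after level $t$ of the leaf's history, then $\xi_j$ has conditional mean $1/p$, by symmetry among the blocks. There are two cases.

If the true letter is $\ast$, the redrawn letter is $i$ or $\ast$ with equal probabilities. The mean of $\xi_j$ is then $(1+1/p)/2$.

If the true letter is $\circ$, the redrawn letter is not $i$, and it names another block with probability $(p-1)\gamma/(1-2\gamma)\le p\gamma=\tau/4$. The mean of $\xi_j$ is then at least $(1-\tau/4)/p$.

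Since $p\ge2$, it follows that
$$
p\,\mathbb E\,\xi_j\ge\tau\frac{p+1}2+(1-\tau)\Big(1-\frac\tau4\Big)\ge1+\tau\Big(\frac p2-\frac34\Big)\ge1+\frac{p\tau}8 .\tag{5.4}
$$
By Hoeffding's inequality, the bound
$$
\frac1{|J|}\sum_{j\in J}\xi_j>\frac1p+\frac\tau{16}\tag{5.5}
$$
fails with probability at most $\exp(-|J|\tau^2/128)$. Since $\tau\ge16m^{-1/8}$, this is at most $\exp(-m^{1/2})$ when $|J|\ge m^{3/4}/2$.

There are $pN^T$ leaves in all. We have $T\le m^{1/8}\log m$ and $\log N=O(m^{1/4})$, so $\log(pN^T)=O(m^{3/8}\log m)$. For $m_1$ large, (5.5) therefore holds for all leaves with probability at least $19/20$. It then holds throughout each $X_i$. For every choice of points, the average load on $J$ exceeds $1+p\tau/16\ge1+\epsilon$. □

We now allow each block to see its entire tree. The *advantage* of a protocol at $H$ is its probability of accepting under $\mathcal D_1(H)$ minus its probability of accepting under $\mathcal D_0(H)$.

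**Proposition 5.2.** *Let $H$ have length $t\le T-1$. Every protocol with $T-1-t$ rounds has advantage at most $2(T-1-t)p\sqrt{B/N}$ at $H$. In particular, a protocol with fewer than $T$ rounds has advantage at most $1/20$ at the empty history.*

*Proof.* We use backward induction on $t$. With no rounds, the answer does not depend on the input, and the advantage is zero.

Let $t\le T-2$. By fixing the coins, we may assume that the protocol is deterministic. We may also assume that every block speaks in each round. Let $M_i$ be the first message of block $i$, let $V_i=V_i(\omega)$, and let $E_i^1,\dots,E_i^N$ be the branches at its root. Given $V_i$, these branches are independent. The chain rule for mutual information thus gives
$$
\sum_{n=1}^N\mathsf I(M_i;E_i^n\mid V_i)\le B\log2 .\tag{5.6}
$$

Let $P_i$ be the law of $M_i$ given $V_i$. It is the same for both values of $\nu$. Let $Q_i$ be the law of $M_i$ given $V_i$, $n_i$ and the planted branch $(\omega,Z_i)$. The position $n_i$ is uniform and independent of tree $i$. Hence (5.6) bounds the expected relative entropy of $Q_i$ with respect to $P_i$ by $(B\log2)/N$. By the inequalities of Pinsker and Jensen,
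$$
\mathbb E\,\|Q_i-P_i\|_{\rm TV}\le\sqrt{B/N}.\tag{5.7}
$$
Given $\omega$, all the $n_i$ and all the $Z_i$, the decoys of different blocks are independent. The first messages then have law $Q_1\otimes\dots\otimes Q_p$. Replacing this law by $P_1\otimes\dots\otimes P_p$ changes the joint law of $(\omega,n,Z,M)$ by at most $p\sqrt{B/N}$ in total variation.

We use this to build a protocol for the inputs $Z_1,\dots,Z_p$ with one round fewer. The layer $\omega$ is public. The positions $n_i$ and independent messages $M_i\sim P_i$ are drawn with public coins. Block $i$ plants $(\omega,Z_i)$ at position $n_i$. It then draws its decoys privately, conditionally on its first message being $M_i$; if this event has probability zero, it draws them unconditionally. The blocks continue the original protocol from its second round.

In the original execution, the decoys of different blocks remain independent given $(\omega,n,Z,M)$, because each message depends on one tree only. Their conditional laws are exactly those used in the simulation. For each $\nu$, the probability of accepting therefore changes by at most $p\sqrt{B/N}$.

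For each fixed $\omega$, the simulation is a protocol at $H\omega$ with $T-2-t$ rounds. Applying the induction hypothesis and averaging over $\omega$ proves the first claim. The second follows from the value of $N$. □

**Proposition 5.3.** *For $d=1$ and under* (5.1), *one has $K_{\rm par}\ge T$.*

*Proof.* By Proposition 5.1, a correct protocol has advantage at least $2/3-(1/3+1/20)>1/20$. Proposition 5.2 shows that it has at least $T$ rounds. □

We can now state the main result.

**Theorem 5.4.** *There is an absolute constant $m_0$ with the following property. Let $p\ge2$, let $d$ be an integer with $1\le d\le p/2$, and let $\rho=p/d$. Suppose that*
$$
0<\epsilon\le\tfrac1{16},\qquad m\ge\max\{m_0,(p/\epsilon)^{10}\},\qquad m^2\le B\le2^{m^{1/5}}.
$$
*Then the following statements hold, with absolute implied constants.*

(1) *$K_{\rm par}=\Theta\big(\rho\log m/(\epsilon\log\rho)\big)$, and the parallel mode of Algorithm 3.1 attains this order.*

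(2) *If $d=1$, then $K_{\rm seq}=\Theta(p\log m/\epsilon)$, and the sequential mode attains this order. Consequently, $K_{\rm seq}/K_{\rm par}=\Theta(\log p)$.*

*Proof.* (1) Run the parallel mode with $K=\lceil6\rho\log(4m)/(\epsilon\log(2\rho))\rceil$. For $m_0$ large, its reports fit in $m^2$ bits. Accept if $K^{-1}\sum_kS_j^k\le(1+\epsilon)d$ for every $j$. If $\mu\le1$, the proof of Theorem 4.2, with $\Delta=0$, shows that we accept. If $\mu>1+\epsilon$, we reject, because the reports dominate the consumptions.

For the lower bound, take an instance with $p'=\lfloor\rho\rfloor\ge2$ blocks and capacity $1$. Replace each block by $d$ copies, add blocks $\{0\}$ until there are $p$ blocks, and set the capacity to $d$. The sum of $d$ copies of a convex set $X$ is $dX$, so $\mu$ is unchanged. The original $p'$ blocks can simulate any protocol for the new instance, in the same number of rounds, with messages of at most $pB\le2^{m^{1/4}}$ bits. Proposition 5.3 and (5.3), applied with $p'$, give the bound.

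(2) Run the sequential mode with $K=\lceil32p\log(36mp)/\epsilon\rceil$. Accept if all blocks were called by round $K_0$ and the middle term of (4.7) is at most $1+\epsilon$ for every $j$. As in part (1), the reports fit in $B$ bits, and we never accept when $\mu>1+\epsilon$. By Theorem 4.3, the protocol is correct.

For the lower bound, form $g=\lfloor p/2\rfloor$ pairs of blocks. Give each pair its own set of $m'=\lfloor m/p\rfloor\ge m^{9/10}$ resources, and give any remaining block the set $\{0\}$. For $m_0$ large, the parameters $(2,m',\epsilon,B)$ satisfy (5.1). Let $T$, $\mathcal D_0$ and $\mathcal D_1$ now refer to these parameters, so that $T=\Omega(\epsilon^{-1}\log m)$.

Suppose that a correct sequential protocol has at most $gT/10$ rounds. Two blocks can use it as follows. They take the place of a uniformly random pair. The inputs of the other pairs are drawn independently from $\mathcal D_1$ with public coins, and the coins of the other blocks are made public. The messages of the other blocks then require no communication. If the chosen pair is about to send its $T$th message, the simulation stops and rejects.

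Under $\mathcal D_1$, all pairs have the same law, so the position of the chosen pair is independent of the full execution. This pair sends at most $T/10$ messages on average. Hence the simulation accepts with probability at least $2/3-1/10$. Under $\mathcal D_0$, it accepts with probability at most $1/3+1/20$, by Proposition 5.1. Its advantage is at least $11/60$, although it has fewer than $T$ rounds. This contradicts Proposition 5.2. Therefore $K_{\rm seq}>gT/10=\Omega(p\log m/\epsilon)$. □

*Remark 5.5.* Theorems 4.2 and 4.3 hold for every $m$. They assume exact subproblem solutions and concern averaged iterates. Optimality is proved only in the range of Theorem 5.4, whose exponents we have not optimized. The hard blocks are convex hulls of exponentially many points, so the lower bounds do not apply to positive linear programs of polynomial size, for which parallel approximation algorithms of polylogarithmic depth exist at fixed accuracy [17].
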